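# Asynchronous Greedy Coordinate Descent: A Short Proof of a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of You et al. for asynchronous greedy coordinate descent, in which a smooth convex function with a global error bound is minimized over a box. The published rate is false. The number of blocks $n$ must be replaced by the number of coordinates $N$, and the constant can fail even then. We give a short proof of a corrected theorem under a weaker delay restriction, using the same property of the selection rule as the published proof. We recover the published rate with $N$ in place of $n$, except in an explicit range of very well conditioned problems, where we lose a factor of at most three. We also analyze selection by projected gradient, which can lack that property.

## 1 Introduction

Asynchronous greedy coordinate descent (Asy-GCD) splits $N=mn$ variables into $n$ blocks of size $m$. A worker draws a block and uses possibly stale data to update the most promising coordinate in it. You et al. [1, Theorem 2] claim that, for step size $\gamma=1/(3L_{\max})$, $n\ge6$, and delay bound $T(T+1)\le \sqrt nL_{\max}/(4\mathrm eL_{\rm res})$,

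$$
\mathbb E f(x_k)-f^*\le\Big(1-\frac{2bL_{\max}}{L\kappa^2n}\Big)^k\big(f(x_0)-f^*\big),
\qquad
b=\Big(2+\frac{L_T^2}{18\sqrt nL_{\max}L_{\rm res}}\Big)^{-1}. \tag{1}
$$

Here $\kappa$ is the error bound constant, and $L_{\max},L_{\rm res},L_T\le L$ are Lipschitz constants of the gradient. Note that $2b\le1$.

**Inequality (1) is false, so it cannot be proved as printed.** Two steps in the appendix of [1] fail. The display after equation (19) replaces $1/N$ by $1/n$ in front of a negative number. The final step uses $f-f^*\le\frac L2\operatorname{dist}^2$, which omits a linear term when the gradient at the solution is nonzero.

Our contributions are as follows.

- We prove a corrected theorem from two short lemmas, allowing $T\le\sqrt nL_{\max}/(2L_{\rm res})$. For the selection rules covered by the argument of [1], it gives (1) with $N$ in place of $n$ unless $1\le\kappa<3L_{\max}/L$, and with $3N$ in every case. For $\kappa\ge1$, it improves the dependence on $\kappa$ from quadratic to linear.
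- For selection by projected gradient, we prove a rate in expectation when the gradient vanishes on the solution set. Without that condition we prove an almost sure linear rate with a random prefactor.
- We give counterexamples showing that $n$ must be replaced, that the constant can fail in the exceptional range, and that the selection rule matters.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 gives the counterexamples. The convergence proofs are in the appendix.

## 2 Related Work

**Asynchronous coordinate descent.** The proof in [1] imports an induction of Liu and Wright [2] that compares the expected sizes of consecutive steps. We use instead a Lyapunov function that adds linearly weighted past steps to the objective. This is a known device; see Sun, Hannah and Yin [3] and Traoré, Salzo and Villa [4].

The closest analyses are [4] and that of Cheung, Cole and Tao [5], both for nongreedy random coordinates. In [4], an error bound yields a contraction every $T+1$ steps. Our Lemma 1 is a greedy counterpart of their Proposition 3.3. In [5], delay errors are charged against the decrease of a quadratic model, giving a linear rate under strong convexity. Both allow delays of order $\sqrt nL_{\max}/L_{\rm res}$. For linear systems, Coleman [6] studies asynchronous residual-weighted sampling.

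**Greedy rules.** The two kinds of selection below correspond to the Gauss–Southwell-$q$ and Gauss–Southwell-$r$ rules of Tseng and Yun [7]. Nutini et al. [8] showed that the latter can make insufficient progress under bound constraints. Example 3 uses the same phenomenon.

**Error bounds.** Testing a quadratic model on the segment towards a solution is a standard argument [9], as is passing from an error bound to a proximal Polyak–Łojasiewicz inequality [10]. Lemma 2 does this directly for the stale gradient. This is the main simplification: the current gap is bounded by the quantity that the Lyapunov function already loses, so no comparison of consecutive steps is needed. Proposition 3 also uses finite identification of active bounds, an idea found in Luo and Tseng [11].

## 3 Asynchronous Greedy Coordinate Descent

We minimize a differentiable convex function $f:\mathbb R^N\to\mathbb R$ over a product $\Omega=\Omega_1\times\dots\times\Omega_N$ of closed intervals. If some $\Omega_i$ is a point, we substitute that value into $f$, so that $\nabla_if\equiv0$.

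**Notation.** The solution set $X^*$ is nonempty and the optimal value is $f^*$. We write $P$ for Euclidean projection and $u_i$ for the $i$th unit vector. Put $\Delta_k=x_{k+1}-x_k$, with $\Delta_k=0$ for $k<0$. Throughout, $\gamma=1/(3L_{\max})$.

> **Algorithm 1 (Asy-GCD).** Start from $x_0\in\Omega$. At iteration $k$:
> 1. Let $\hat x_k$ be the point read from memory, $h_k=\nabla f(\hat x_k)$, and $d_k=P_\Omega(x_k-\gamma h_k)-x_k$.
> 2. Draw a block and select a coordinate $i_k$ in it.
> 3. Set $x_{k+1}=x_k+d_{k,i_k}u_{i_k}$.

We take the hypotheses in the form in which the appendix of [1] uses them.

**Assumption 1.**

1. *(Delay.)* We have $\hat x_k=x_k-\sum_{j\in J(k)}\Delta_j$ for some $J(k)\subseteq\{k-T,\dots,k-1\}$.
2. *(Smoothness.)* There are constants $0<L_{\max}\le L_{\rm res}\le L$ such that $\nabla f$ is $L$-Lipschitz and, for all $x,i,t$,
$$
\|\nabla f(x+tu_i)-\nabla f(x)\|\le L_{\rm res}|t|,\qquad
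|\nabla_if(x+tu_i)-\nabla_if(x)|\le L_{\max}|t|.
$$
3. *(Error bound.)* Every $x\in\Omega$ satisfies $\operatorname{dist}(x,X^*)\le\kappa\|\tilde x-x\|$, where $\tilde x=P_\Omega(x-\gamma\nabla f(x))$ and $\kappa>0$.
4. *(Sampling.)* Given the past and $J(k)$, the block drawn at iteration $k$ is uniform. We write $\mathbb E_k$ for this conditional expectation.

**Selection rules.** The model decrease of coordinate $i$ is

$$
q_{k,i}=\max_{t:\,x_{k,i}+t\in\Omega_i}\Big(-h_{k,i}t-\frac{t^2}{2\gamma}\Big).
$$

The maximizer is $d_{k,i}$. Strong concavity and comparison with $t=0$ give $q_{k,i}\ge d_{k,i}^2/(2\gamma)$. We consider two properties of a rule, each required at every iteration:

$$
\text{(Q)}\quad \mathbb E_kq_{k,i_k}\ge\frac1N\sum_iq_{k,i},
\qquad\qquad
\text{(R)}\quad \mathbb E_kq_{k,i_k}\ge\frac{\|d_k\|^2}{2\gamma M}\quad\text{for a fixed }M\ge N.
$$

Property (Q) is the only use of greediness in the appendix of [1]. It holds whenever the selected model decrease is at least the average over its block. It implies (R) with $M=N$.

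That appendix does not restate the rule. As we recall it, the algorithm in [1] ranks coordinates by projected gradient, so we also treat the rule that maximizes

$$r_i=|x_{k,i}-P_{\Omega_i}(x_{k,i}-\eta h_{k,i})|$$

over the block, for any fixed $\eta>0$. Since

$$\min(1,\gamma/\eta)\,r_i\le|d_{k,i}|\le\max(1,\gamma/\eta)\,r_i,$$

this rule satisfies (R) with $M=N\max(\gamma/\eta,\eta/\gamma)^2$. If $\Omega=\mathbb R^N$ or $m=1$, it satisfies (Q).

**Theorem 1 (Convergence).** *Suppose Assumption 1 holds and*

$$T\le\frac{\sqrt nL_{\max}}{2L_{\rm res}}. \tag{2}$$

*Then, for all $k\ge0$,*

$$\mathbb Ef(x_k)-f^*\le(1-\delta)^k\big(f(x_0)-f^*\big) \tag{3}$$

*in each of the following cases:*

*(a) the rule satisfies (Q), $\kappa\ge1$, and $\delta=\dfrac1{3\kappa N}$;*

*(b) the rule satisfies (R), $\nabla f=0$ on $X^*$, and $\delta=\dfrac{2L_{\max}}{L\kappa^2M}$.*

The delay condition of [1] implies (2). For fixed $L_{\rm res}/L_{\max}$, the permitted delay grows from order $n^{1/4}$ to order $n^{1/2}$. We will see that $\kappa<1$ forces $\nabla f=0$ on $X^*$, so under (Q) the two cases cover every problem.

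**Corollary 2 (Corrected form of (1)).** *Under Assumption 1, (2) and (Q), inequality (3) holds with $\delta=L_{\max}/(L\kappa^2N)$ unless $1\le\kappa<3L_{\max}/L$. It always holds with $\delta=L_{\max}/(3L\kappa^2N)$.*

The last result covers selection by projected gradient with no condition on $\nabla f$ at the solution.

**Proposition 3.** *Under Assumption 1, (2) and (R), with $N\ge2$, there is an almost surely finite random variable $C$ such that, for all $k$,*

$$f(x_k)-f^*\le C\Big(1-\frac{L_{\max}}{L\kappa^2M}\Big)^k.$$

## 4 Counterexamples

In each example, $n\ge6$ is arbitrary, $L=L_{\rm res}=L_{\max}=1$, $X^*=\{0\}$ and $f^*=0$. In particular, $2b>0.98$. We take $J(k)=\emptyset$, which every delay bound permits.

**Example 1: the rate cannot depend on $n$ alone.** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^N$, so that $\kappa=3$. Start at $(1,\dots,1)$. If coordinate $i$ receives $k_i$ of the first $k$ updates, the arithmetic–geometric mean inequality gives

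$$
\frac{f(x_k)}{f(x_0)}=\frac1N\sum_i(4/9)^{k_i}\ge(4/9)^{k/N}\ge\Big(1-\frac{0.82}N\Big)^k.
$$

For $m\ge8$ we have $0.82/N<2b/(9n)$. Thus (1) fails for every $k\ge1$ and every selection rule.

**Example 2: the constant can fail even when $n=N$.** Let $m=1$, $\Omega=[0,1]^N$, and

$$f(x)=3\sum_ix_i+\tfrac12x_1^2+\tfrac14(x_2-x_3)^2.$$

Here $\tilde x=0$ throughout $\Omega$, so $\kappa=1$. Start at $u_2+u_3$, where $f=6$. Updating coordinate 2 or 3 lowers $f$ by $11/4$, and other updates do nothing. The expected value after one step is $6(1-\frac{11}{12N})$. This exceeds the bound $6(1-\frac{2b}N)$ in (1).

**Example 3: (R) cannot replace (Q) in Corollary 2.** Give each block two variables $(v,w)\in\mathbb R\times[0,1]$, contributing

$$\tfrac12v^2+\tfrac12w^2+w/\varepsilon$$

to $f$, where $0<\varepsilon\le\frac12$. On each block, $\tilde x-x=(-v/3,-w)$, so $\kappa=3$. Start every block at $(1,\varepsilon)$.

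Given $K$ and $\eta$, choose $\varepsilon<\eta(2/3)^K$. The projected gradient rule spends its first $K$ updates on $v$-variables, so $f(x_K)\ge n\ge f(x_0)/2$. Hence, for this rule, (3) holds with no $\delta\in(0,1]$ depending only on $n,m,\eta$ and the constants in Assumption 1.

## 5 Conclusion

Under (Q), a global error bound and the delay bound (2), linear convergence of Asy-GCD follows from one descent inequality and one bound on the optimality gap. The rate scales with the number of coordinates. By Example 1, a rate that scales with the number of blocks needs further assumptions. We have not determined the best constant in the range $1\le\kappa<3L_{\max}/L$.

## A Appendix

Assumption 1 and (2) are in force. If $x_0\in X^*$, the iterates never move, so we assume $x_0\notin X^*$. The proof of Theorem 1 uses only Lemmas 1 and 2.

**Definition 1.** Let

$$
F_k=f(x_k)-f^*,\qquad \rho_k=\operatorname{dist}(x_k,X^*),\qquad
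\xi_k=\nabla f(x_k)-h_k,\qquad
p_k=\mathbb E_kq_{k,i_k}+\frac\gamma N\|\xi_k\|^2.
$$

With $\beta=2TL_{\rm res}^2/(nL_{\max})$, let

$$W_k=\beta\sum_{j=1}^T(T+1-j)\|\Delta_{k-j}\|^2,\qquad V_k=F_k+W_k.$$

**Lemma 1.** *If $\delta\ge0$ and $\delta T\le\frac12$, then $\mathbb E_kV_{k+1}\le V_k-p_k-\delta W_k$.*

*Proof.* Write $i=i_k$, $t=d_{k,i}$ and $\sigma=\sum_{j=1}^T\|\Delta_{k-j}\|^2$. Coordinate smoothness gives

$$
\begin{aligned}
F_{k+1}-F_k&\le(h_{k,i}+\xi_{k,i})t+\tfrac12L_{\max}t^2\\
&=-q_{k,i}+\xi_{k,i}t-L_{\max}t^2
\;\le\;-q_{k,i}+\frac{\xi_{k,i}^2}{2L_{\max}}-\tfrac12L_{\max}t^2.
\end{aligned}
$$

Also $W_{k+1}-W_k=\beta Tt^2-\beta\sigma$, and $\beta T\le L_{\max}/2$ by (2). Whatever the rule, each coordinate is selected with probability at most $1/n$, so $\mathbb E_k\xi_{k,i_k}^2\le\|\xi_k\|^2/n$. Adding the two increments and using $\frac1{2n}+\frac1{3N}\le\frac1n$, we obtain

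$$\mathbb E_kV_{k+1}\le V_k-p_k+\frac{\|\xi_k\|^2}{nL_{\max}}-\beta\sigma.$$

The points $x_k$ and $\hat x_k$ differ by at most $T$ coordinate steps, so Cauchy–Schwarz gives $\|\xi_k\|^2\le TL_{\rm res}^2\sigma$. The last two terms therefore total at most $-\beta\sigma/2$. This is at most $-\delta W_k$, because $W_k\le T\beta\sigma$. □

**Lemma 2.** *Under (R), $\rho_k^2\le3\gamma\kappa^2Mp_k$. Under (Q), if $\kappa\ge1$, then $F_k\le3\kappa Np_k$.*

*Proof.* The error bound and nonexpansiveness of $P_\Omega$ give

$$
\rho_k^2\le\kappa^2\big(\|d_k\|+\gamma\|\xi_k\|\big)^2
\le3\gamma\kappa^2\Big(\frac{\|d_k\|^2}{2\gamma}+\gamma\|\xi_k\|^2\Big)
\le3\gamma\kappa^2Mp_k.
$$

For the second claim, let $x^*=P_{X^*}(x_k)$ and $\theta=2/(3\kappa)\le1$. Test the maxima defining $q_{k,i}$ at the feasible displacement $\theta(x^*-x_k)$. Convexity gives $\langle h_k,x_k-x^*\rangle\ge F_k-\|\xi_k\|\rho_k$, so (Q) yields

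$$
Np_k\ge\theta F_k-\theta\|\xi_k\|\rho_k-\frac{\theta^2\rho_k^2}{2\gamma}+\gamma\|\xi_k\|^2
\ge\theta F_k-\frac{3\theta^2\rho_k^2}{4\gamma}
\ge\theta F_k-Np_k.
$$

The middle step completes a square, and the last uses the first claim with $M=N$. Hence $F_k\le2Np_k/\theta=3\kappa Np_k$. □

### Proof to Theorem 1

*Proof.* In both cases Lemma 2 gives $p_k\ge\delta F_k$. In case (b) this uses $F_k\le L\rho_k^2/2$, which holds because $\nabla f=0$ on $X^*$.

We check that $\delta T\le\frac12$. In case (a), this follows from $\delta\le1/(3N)$ and $T\le\sqrt n/2$. In case (b),

$$0<\rho_0\le\kappa\gamma\|\nabla f(x_0)\|\le\kappa\gamma\min(L,\sqrt NL_{\rm res})\,\rho_0,$$

where the bound with $L_{\rm res}$ follows by changing one coordinate at a time. Thus $\kappa^2\gamma^2L\sqrt NL_{\rm res}\ge1$. This gives $\delta\le2L_{\rm res}/(9\sqrt NL_{\max})$, and so $\delta T\le\frac19$.

Lemma 1 now gives

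$$\mathbb E_kV_{k+1}\le(1-\delta)V_k.$$

Since $V_1\ge0$ and $V_0=F_0>0$, we have $\delta\le1$. Iterating and using $F_k\le V_k$ proves (3). □

### Proof to Corollary 2

**Lemma 3.** *The gradient has a constant value $g$ on $X^*$. If $g_i>0$, every solution has its $i$th coordinate at the left endpoint of $\Omega_i$; if $g_i<0$, at the right endpoint. If $g\ne0$, then $\kappa\ge1$.*

*Proof.* A convex function with $L$-Lipschitz gradient satisfies [12, Theorem 2.1.5]

$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.$$

For $x,y\in X^*$, the left side is zero and the inner product is nonnegative. This proves the first claim, and the second follows from optimality.

For the third, suppose $g_i>0$; the other sign is symmetric. Fix $x^*\in X^*$ and $s>0$ with $x^*+su_i\in\Omega$. For $\varepsilon>0$, let $z$ minimize $f+\varepsilon\|\cdot-x^*\|^2$ over $\{x\in\Omega:x_i=x_i^*+s\}$. Comparison with $x^*+su_i$ shows that $\varepsilon\|z-x^*\|^2$ stays bounded as $\varepsilon\to0$. Hence $\varepsilon\|z-x^*\|\to0$.

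For $j\ne i$, optimality of $z$ and nonexpansiveness give

$$\nabla_jf(z)(z_j-x_j^*)\le0,\qquad|\tilde z_j-z_j|\le2\gamma\varepsilon|z_j-x_j^*|.$$

Convexity gives $\langle\nabla f(z),z-x^*\rangle\ge0$, so $\nabla_if(z)\ge0$ and therefore $|\tilde z_i-z_i|\le s$. By the error bound,

$$s\le\operatorname{dist}(z,X^*)\le\kappa\big(s+2\gamma\varepsilon\|z-x^*\|\big).$$

Letting $\varepsilon\to0$ gives $\kappa\ge1$. □

*Proof of the corollary.* If $\kappa<1$, then $g=0$ and Theorem 1(b) applies with $M=N$. If $\kappa\ge1$, Theorem 1(a) applies. Its value $1/(3\kappa N)$ is at least $L_{\max}/(3L\kappa^2N)$, and is at least $L_{\max}/(L\kappa^2N)$ when $\kappa\ge3L_{\max}/L$. □

### Proof to Proposition 3

*Proof.* Let $\delta=L_{\max}/(L\kappa^2M)$. If $\kappa\ge1$, then $\delta\le1/N$. If $\kappa<1$, then Theorem 1(b) applies, and $\delta$ is half the value used there. In either case $\delta<1$ and $\delta T\le\frac12$.

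Put $\ell_k=\langle g,x_k-x^*\rangle\ge0$. By Lemma 3, this does not depend on $x^*\in X^*$. Smoothness and Lemma 2 give $F_k\le\ell_k+L\rho_k^2/2\le\ell_k+p_k/\delta$. Hence, by Lemma 1,

$$\mathbb E_kV_{k+1}\le(1-\delta)V_k+\delta\ell_k. \tag{4}$$

Lemma 1 also gives $\sum_k\mathbb Ep_k\le V_0$. Almost surely, then, $p_k\to0$, so $\xi_k\to0$, $\rho_k\to0$ and $h_k\to g$.

Suppose $g_i>0$, and let $a$ be the left endpoint of $\Omega_i$. Then $x_{k,i}\to a$, so eventually $x_{k,i}-\gamma h_{k,i}<a$. From then on, any update of coordinate $i$ sets it to $a$. The coordinate is therefore eventually constant, and equal to its limit $a$. The case $g_i<0$ is symmetric. Thus, almost surely, $\ell_k=0$ for all large $k$.

The Robbins–Siegmund theorem [13] says that if nonnegative adapted sequences satisfy $\mathbb E_kY_{k+1}\le Y_k+Z_k$ and $\sum_kZ_k<\infty$ almost surely, then $Y_k$ has a finite limit almost surely. By (4), it applies to $Y_k=(1-\delta)^{-k}V_k$ and $Z_k=\delta(1-\delta)^{-k-1}\ell_k$. Take $C=\sup_kY_k$. □
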